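# Convergence Lower Bounds for Auction-based Multi-robot Generalized Task Assignment with Random Payoffs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We present superpolynomial lower bounds on the convergence time of the auction of Luo, Chakraborty and Sycara for the multi-robot generalized assignment problem (MR-GAP). Throughout, the knapsack subproblems are solved exactly, the resource requirements are small integers chosen in advance, and the payoffs are independent random real numbers. Let $n$ be the total number of robots and tasks. We first construct instances in which each payoff is uniform on a subinterval of $[0,n]$ of length at least one. Started from the empty assignment with a fixed bidding order, the auction runs for $n^{\Omega(\log n)}$ rounds on them with high probability. No adversary sees the payoffs: the bidding process itself measures the noise and cancels it. We then consider payoffs that are all uniform on $(0,1)$, and budgets of at most $N$, where $22\le N\le n^{1/340}$. If the order of the first round may depend on the payoffs, every continuation can be forced to take $n^{\Omega(N)}$ bids with high probability. This matches an upper bound of $n^{O(N)}$.**

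## I. INTRODUCTION

In the multi-robot generalized assignment problem (MR-GAP), robots with limited resource budgets divide a set of tasks so as to maximize their total payoff. Luo, Chakraborty and Sycara [1] gave a distributed auction for this problem, in which the robots take turns solving a knapsack problem at the current task prices. With an exact knapsack subroutine, the auction stops at an equilibrium worth at least half of the optimum. Their bound on the convergence time contains a factor $C$, the largest total payoff divided by the smallest payoff increment.

It is natural to hope that this factor can be replaced by a polynomial when the payoffs are noisy. A long run needs extremely small increments, and these need near-ties that noise should destroy. The simulations in [1] support this hope. They draw the payoffs either from one uniform distribution or from unit intervals with different offsets, and every sample converges within 200 iterations.

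In this paper, we show that no such polynomial bound holds. Our main result (Theorem 1) concerns the auction as it is run in [1], with exact knapsack solutions, the empty start and a fixed cyclic order. Each payoff is uniform on a prescribed interval in $[0,n]$ of length at least one, and the auction takes $n^{\Omega(\log n)}$ rounds with high probability. The instance has two parts. One is a counter, which runs for a long time if certain sums of payoffs are almost tied. The other is a controller, which is insensitive to noise. It offers tasks to the counter's robots, observes their bids, and finally withholds a set of tasks whose removal creates the required near-ties.

We then use the same counter for identically distributed payoffs. With positive integer weights and budgets at most $N$, for $22\le N\le n^{1/340}$, the worst case over weights and bidding orders is $n^{\Theta(N)}$ bids (Theorems 2 and 3). Here the order of the first round is chosen after the payoffs are drawn. Both lower bounds are asymptotic, with small constants in the exponents. They concern termination and leave the approximation guarantee of [1] intact.

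## II. RELATED WORK

One round of the auction is essentially the approximation algorithm of Cohen, Katzir and Raz [2], and a related local search appears in [3]. The auction is also a special case of a best-response procedure for XOS valuations, which can take exponential time in the worst case [4], even for two submodular bidders [5]. Such dynamics reach good welfare long before they converge [6]. The lower bounds in [4], [5] use exactly specified valuations.

Smoothed analysis [7] asks whether bad instances survive noise. For local search, the usual model fixes the combinatorial structure and draws the coefficients of a linear objective independently, with densities at most $\phi$. Polynomial or quasi-polynomial bounds hold for many problems [8], [9], [10], and Roughgarden [11] raised the possibility of a polynomial bound for every natural local search problem. Our Theorem 2 is a routine application of the union bound in [8], [10].

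The closest work is by Michel and Scott [12]. They showed that 3-FLIP for Max-Cut can take $2^{\Omega(\sqrt n)}$ steps with random weights. Their executions first cancel the noise using random subset sums [13] and then run a counter, and we borrow this plan. Their moves are chosen by an adversary who knows the weights, and they note that the greedy rule avoids their long executions. In Theorem 1, every move is a best response and the order is fixed in advance. We know of no earlier superpolynomial bound in this noise model that dispenses with such an adversary. Lower bounds that survive perturbation are known for policy iteration [14], but there the objective is nonlinear in the perturbed data.

To cancel the noise efficiently, we adapt the differencing method of Karmarkar and Karp [15] to a setting where the numbers cannot be read and only sign queries with an unknown offset are available. Simulating circuits by local moves is a standard technique in the complexity theory of local search, which began with [16].

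## III. PROBLEM FORMULATION

There are $n_r$ robots and $n_t$ tasks, and $n=n_r+n_t$. Robot $r_i$ has budget $N_i$. Task $j$ has weight $w_{ij}$ and payoff $a_{ij}$ for $r_i$. An assignment gives the robots disjoint task sets, each within its robot's budget. Weights and budgets are positive integers of size at most $n$, so the knapsack problems can be solved efficiently.

A robot can *use* a task if $w_{ij}\le N_i$. We write $U(a,b)$ for the uniform distribution on $(a,b)$. Every robot-task pair that a construction does not mention has weight $N_i+1$ and payoff $U(0,1)$. All payoffs are independent and continuous, so we ignore ties.

The *price* of a task is its payoff to its current holder, or zero if it is free. Its *net value* to $r_i$ is $a_{ij}$ if $r_i$ holds it, and $a_{ij}$ minus the price otherwise. In a *bid*, a robot chooses a set within its budget, takes these tasks from their holders, and frees its other tasks. The total payoff changes by the net value of the new set minus that of the old set. The bid is *improving* if this gain is positive. An assignment with no improving bid is an *equilibrium*.

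By *the auction* we mean Algorithm 1 of [1] with $\alpha=1$. It starts from the empty assignment. In each *round*, the robots $r_1,\dots,r_{n_r}$ bid in turn, each for a set of maximum net value. It stops after a round with no change.

## IV. INSTANCE DESIGN AND PERFORMANCE ANALYSIS

In this section, we first define the counter and show that it is slow when its payoffs are tuned. We then give an algorithm that tunes it by sign queries. Finally, we add robots that make the auction execute this algorithm.

### A. Preliminary Concepts

The counter simulates a row of $m\ge 3$ binary cells. Rule $k$ rewrites cells $(k,k-1,k-2)$ from $(1,0,0)$ to $(0,1,1)$, ignoring indices below 1.

*Definition 1:* A *counter* has robots $X_{k,0},X_{k,1},M_k,S_k$ for $1\le k\le m$. Robot $X_{k,b}$ *covers* cell $k$, while $M_k$ and $S_k$ cover the cells of rule $k$. There are arcs

$$X_{k,1},\,X_{k-1,0},\,X_{k-2,0}\ \to\ M_k\ \to\ S_k\ \to\ X_{k,0},\,X_{k-1,1},\,X_{k-2,1},$$

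which define predecessors and successors. Two robots *conflict* if they cover a common cell and are not joined by an arc. The counter has the following *light* tasks, each of weight 1:

- one *lock* for each conflicting pair, usable by that pair;
- for each robot $u$ and each cell $c$ that it covers, a nonempty set of tasks called the *purse* $(u,c)$, usable by its *owner* $u$ and by the successors of $u$ that cover $c$;
- for each robot, some *private* tasks that only it can use.

The budget of a robot is the number of light tasks it can use. Each robot also has a *home* task, which only it can use and whose weight is its whole budget.

The arcs form no 2-cycle. They form no triangle either, even with directions ignored, because a rule changes each of its cells. A robot has at most 15 locks, owns at most three purses, and can use at most three purses of its predecessors.

Let $\mathrm{val}(\pi)$ be the total payoff of purse $\pi$ to its owner. Let $h_u$ be the payoff of $u$ for its home, and $b_u$ its total payoff for all its light tasks outside its own purses. Define ranks by

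$$\rho(X_{k,0})=1,\quad \rho(S_k)=3k-1,\quad \rho(M_k)=3k,\quad \rho(X_{k,1})=3k+1.$$

*Definition 2:* A counter is *tuned* if there are $P,\delta>0$ such that the following hold, with $\sigma=13^{3m+2}\delta$.

(a) Every purse $\pi$ of $u$ satisfies $13^{\rho(u)}\delta\le P-\mathrm{val}(\pi)\le 4\cdot 13^{\rho(u)}\delta$.

(b) Every robot satisfies $0<h_u-b_u\le\delta$.

(c) Every light task pays each of its users more than $\sigma$. On a purse task, the payoff of each successor that can use it exceeds the owner's by more than $\sigma$.

(d) Every lock pays both of its users more than $3P$.

A task is *closed* if a robot outside the counter holds it at a price above the payoff of every counter robot that can use it. In Lemmas 1 and 2, the counter is tuned and may be part of a larger instance. We assume that every additional task usable by a counter robot is closed, and that the outside robots neither release these tasks nor take counter tasks.

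*Definition 3:* A set $V$ of counter robots, said to be *on*, is *valid* if every cell is covered either by exactly one robot of $V$, or by exactly two that are joined by an arc. In the assignment $J(V)$, each robot that is off holds its home. Each robot $u$ that is on holds all its light tasks, except those purses $(u,c)$ for which a successor covering $c$ is on.

These sets are disjoint, since $V$ contains no conflicting pair and there are no triangles.

*Lemma 1:* If $V$ is valid, the improving bids of counter robots at $J(V)$ are exactly the following.

1) A robot $u\notin V$ turns on, if on each of its cells the only robot of $V$ is a predecessor of $u$.

2) A robot $u\in V$ turns off, if each of its cells is covered by a successor of $u$ in $V$.

The result is $J(V\cup\{u\})$ or $J(V\setminus\{u\})$, respectively, and the new set is valid.

*Proof:* Closed tasks have negative net value, and a bid containing the home contains nothing else.

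Let $u\in V$. By (c), the light tasks that $u$ lacks have negative net value, so only the home can be an improvement. Each purse is worth more than $\sigma>\delta$. By (b), the home is therefore an improvement exactly when $u$ has lost all its purses. In that case all predecessors of $u$ are off, and the result is $J(V\setminus\{u\})$.

Let $u\notin V$. If $u$ conflicts with a robot of $V$, then $u$ loses more than $3P$ whether it buys their lock or omits it. Its own purses are worth less than $3P$ together. Hence every set without the home has net value below $b_u<h_u$.

Suppose there is no conflict. As there are no triangles, each cell $c$ of $u$ is covered by exactly one robot $u_c\in V$, which is joined to $u$ by an arc. The robots $u_c$ are all successors or all predecessors of $u$, because an $X$ robot has one cell, and $M_k$ and $S_k$ cover the same cells and have no other successor and predecessor, respectively. If they are successors, they hold the purses of $u$, and no set without the home is worth more than $b_u$.

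If they are predecessors, each $u_c$ holds $(u_c,c)$, and all other light tasks of $u$ are free. Taking all light tasks gains

$$b_u-h_u+\sum_c\big(\mathrm{val}(u,c)-\mathrm{val}(u_c,c)\big).$$

Some $u_c$ has higher rank than $u$. By (a) and (b), the gain is at least $(13^{\rho(u)+1}-12\cdot13^{\rho(u)}-1)\delta>0$. It is at most $12\cdot 13^{3m+1}\delta<\sigma$. Omitting a light task loses more than $\sigma$, and the light tasks fill the budget. So this is the only improving bid of $u$, and it produces $J(V\cup\{u\})$. Both kinds of move clearly preserve validity. ■

Let $V_0=\{X_{m,1}\}\cup\{X_{c,0}:c<m\}$. An order of the counter robots is *standard* if $V_0$ comes first and $M_m$ comes last.

*Lemma 2:* Suppose that all counter tasks are free, and each counter robot makes one optimal bid, in standard order. Then every sequence of improving bids from the resulting assignment to an equilibrium contains at least $2^{(m-2)/2}$ bids of $M_1$.

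*Proof:* The robots of $V_0$ use disjoint tasks, and by (b) and (c) each takes all its light tasks. The others then face the prices of $J(V_0)$. By Lemma 1 they take their homes, except for $M_m$, which turns on. We may thus regard the sequence as starting from $J(V_0)$.

Consider the equilibrium $J(V)$ at its end. If both ends of an arc $X\to M$ or $M\to S$ were on, the tail could turn off. If $S_k$ were on, then either it would be alone on some cell, where its successor could turn on, or it could turn off. If $M_k$ were on, then $S_k$ could turn on. Hence only $X$ robots are on. If some $X_{k,1}$ were on, then $M_k$ could turn on for the least such $k$. Therefore $V=\{X_{c,0}:1\le c\le m\}$.

Define the *leader* of a cell as its only robot that is on, or the head of the arc if there are two. The leader changes exactly when a robot covering the cell turns on, and it then follows an arc. Let $M_k$ turn on $z_k$ times, and put $z_{m+1}=0$. Cell $m$ gives $z_m=1$. For $c<m$, the leader starts and ends at $X_{c,0}$. It enters $X_{c,1}$ once for each passage through $M_{c+1}$ or $M_{c+2}$, and it leaves $X_{c,1}$ only through $M_c$. Thus $z_c=z_{c+1}+z_{c+2}$. So $z_1$ is the $m$-th Fibonacci number, which is at least $2^{(m-2)/2}$. ■

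### B. Canceling Noise with Sign Queries

Let $L$ be a sufficiently large even integer, $K=2^L$, and $Q=K^{14}$.

*Definition 4:* A *pool* of range $R\ge1$ consists of $Q$ pairs of tasks $(j_i^-,j_i^+)$. Its owner has payoff $U(3R,3R+1)$ for each $j_i^-$ and $U(R,5R)$ for each $j_i^+$. A *setting* $x\subseteq\{1,\dots,Q\}$ selects $j_i^+$ for $i\in x$ and $j_i^-$ otherwise. Its *value* $d(x)$ is the owner's payoff for the selected tasks, minus the same payoff for the empty setting.

The function $d$ is additive on disjoint settings. Put $\eta_s=RK^{-s}$ and $e_s=\eta_s/K^2$.

*Definition 5:* A *scale* of level $s$ is a list of settings $x_i$, called *marks* and indexed by the integers $|i|\le K^2/3$, such that for some $\lambda\in[0.99,1.01]$,

$$|\lambda d(x_i)-ie_s|\le 3e_s\quad\text{for all } i. \tag{1}$$

A *ruler* of depth $s$ consists of scales of levels $0,\dots,s-1$, where marks of different levels are disjoint.

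*Lemma 3:* Suppose we have a ruler of depth $s\ge1$. Let $\omega$ be unknown, with $|\omega|\le R/4$. Suppose an oracle reports the sign of $\omega+d(x)$, and is correct whenever $|\omega+d(x)|>\eta_s/8$. Then $O(sK^2)$ queries find a union of marks $x$ with $|\omega+d(x)|\le\eta_s/4$, on which the oracle answered "negative".

*Proof:* We add one mark per level. Before level $k$, let the current sum $\omega'$ satisfy $|\omega'|\le\eta_k/4$. By (1), the first mark of level $k$ has value below $-0.3\eta_k$, and the last has value above $0.3\eta_k$. Trying each mark in turn, we therefore find a negative answer followed by a positive one. We add the first of these two marks. Their values differ by at most $8e_k$, so the new sum has absolute value at most $\eta_s/8+8e_k\le\eta_{k+1}/4$. ■

*Lemma 4:* Fix all payoffs except the owner's payoffs for the tasks $j_i^+$ of one pool. Fix an unknown $\theta$ with $|\theta|\le R/4$. Given an exact oracle for the sign of $\theta+d(x)$, a deterministic algorithm finds a ruler of depth $L$ in time $K^{O(1)}$, with probability $1-e^{-\Omega(K)}$.

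*Proof:* At level $s$ we keep $Q_s=Q/128^s\ge K^7$ settings, called *switches*. They are disjoint from each other and from all earlier marks. The analysis conditions on information that determines the switches, the earlier marks, and the values of those marks. The invariant is that the values of the switches are conditionally independent, and that each has a density that is constant on $[-\eta_s,\eta_s]$, with the constant in the range $(1\pm s/K)/(4\eta_s)$. The singletons satisfy this for $s=0$. Fix a level, and write $\eta=\eta_s$, $e=e_s$ and $\eta'=\eta_{s+1}=Ke$.

First, we estimate the values of the switches. By Lemma 3, adding earlier marks to every query replaces $\theta$ by some $\theta'$ with $|\theta'|\le\eta/4$. For $s=0$, take $\theta'=\theta$. Set aside $K^5$ switches, with values $z_k$, and define

$$\psi(y)=\frac{4\eta}{K^5}\sum_k\big(\mathbf 1[\theta'+z_k+y>0]-\mathbf 1[\theta'+z_k>0]\big).$$

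This function is nondecreasing, and the oracle lets us evaluate it at the value of any other switch. For $|y|\le\eta/2$, the invariant gives $\mathbb E\,\psi(y)=\lambda y$, where $\lambda$ does not depend on $y$ and $|\lambda-1|\le s/K$. By Hoeffding's inequality, the deviation at a given $y$ exceeds $e/2$ with probability at most $2\exp(-K/32)$. A union bound over a grid of spacing $e/4$, together with monotonicity, gives

$$|\psi(y)-\lambda y|\le e\quad\text{for all } |y|\le\eta/2. \tag{2}$$

From now on we condition on the $z_k$.

Second, we choose the marks. Set aside another $K^5$ switches, and let $x_i$ be one whose estimate is nearest to $ie$. Each of these switches has value within $e/2$ of $ie/\lambda$ with probability at least $1/(5K^2)$. So with high probability, for every $i$, one of them does. Then the estimate of $x_i$ is within $2e$ of $ie$. Monotonicity gives $|d(x_i)|\le\eta/2$, and (2) gives (1). We condition on the values of these switches too.

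Third, we pair the remaining switches. For $0\le g<K/16$, a switch of value $y$ is in *long bin* $g$ if

$$4g\eta'<\psi(y)\le(4g+4)\eta',$$

and in *short bin* $g$ if

$$|\psi(y)+(4g+2)\eta'|\le\eta'/2.$$

The bins are disjoint intervals of values $y$ inside $[-\eta/2,\eta/2]$. By (2), their endpoints, multiplied by $\lambda$, are within $e$ of the stated thresholds on $\psi$. Each switch falls in a given bin with probability at least $1/(5K)$. By a Chernoff bound, every bin receives at least $Q_s/(8K)$ switches with high probability. For each $g$, pair the first $Q_s/(8K)$ switches of the long bin with the first $Q_s/(8K)$ of the short bin. The unions of these pairs are the $Q_s/128$ new switches.

Condition on which bin, if any, contains each remaining switch. This determines the pairs and keeps the values independent. In a pair with values $y$ and $y'$, the value $y$ is now uniform on its long bin. For every possible $y'$, the quantity $\lambda(y+y')$ is therefore uniform on an interval containing $(-3\eta'/2+2e,\ 3\eta'/2-2e)$. Hence $y+y'$ has constant density on $[-\eta',\eta']$. This constant is the reciprocal of the length of the long bin, so it lies in

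$$\frac{\lambda}{4\eta'\pm2e}\subseteq\frac{1\pm(s+1)/K}{4\eta'}.$$

The invariant is restored. Over all $L$ levels, we excluded $K^{O(1)}$ events, each of probability $\exp(-\Omega(K))$. ■

### C. Tuning Algorithm Design

Put

$$m=\lfloor L^2/40\rfloor,\qquad \delta=K^{-L/3},\qquad R_1=12Q,\qquad R_2=Q^3.$$

Then $\sigma\le 2^{12m+8-L^2/3}<1$. We provide the following tasks, from which a counter will be selected.

- Each purse has two pools of range $R_1$. The successors that can use the purse have payoff $U(6R_1,6R_1+1)$ for each task in them.
- Each robot has a private pool of range $R_2$, and one more private task, its *flag*, with payoff $U(20,21)$.
- Locks have payoffs $U(21QR_1,21QR_1+1)$.
- Homes have payoffs $U(3QR_2,3QR_2+1)$.

Choosing a setting for every pool selects a counter. Its budgets do not depend on the settings, so we fix them now. A robot's total payoff for all weight-1 tasks outside its private pool is $O(Q^2)\le R_2/8$.

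A *test* of robot $u$ specifies a set $A$, consisting of the flag of $u$ and the tasks selected by settings of some pools that $u$ can use. It returns the sign of $a_u(A)-h_u$, where $a_u(A)$ is the payoff of $A$ to $u$. In a *priced test*, the tasks of $A$ that belong to predecessors form one purse $\pi'$, and the answer is the sign of $a_u(A)-\mathrm{val}(\pi')-h_u$.

*Lemma 5:* There is a deterministic algorithm that sees only the answers to tests, runs in time $K^{O(1)}$, and selects a tuned counter with probability $1-o(1)$.

*Proof:* First, we build a ruler for each private pool. When $A$ consists of the flag and this pool, the offset $\theta$ has absolute value at most $Q+21$, so Lemma 4 applies. Put $\varepsilon=R_2K^{-L}$. For any choice of the other tasks in $A$, the offset remains within $\pm R_2/4$. So Lemma 3 finds a setting of the private pool with

$$-\varepsilon\le a_u(A)-h_u<0.$$

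We call this *balancing* $A$.

Second, we build a ruler for each purse pool. Its owner balances the set consisting of its flag, its private pool and the empty setting of the purse pool. The resulting offset is small and does not depend on the tasks $j_i^+$ of the purse pool. So Lemma 4 applies again. There are $O(m)$ pools, so all rulers are correct with probability $1-o(1)$.

Third, we equalize the purses. Call purses $\pi$ and $\pi'$ *adjacent* if some robot $u$ owns $\pi$ and can use $\pi'$ as a successor. They can be compared under any settings. To do so, balance the set consisting of the flag of $u$, its private pool and $\pi'$. Then add $\pi$ and make a priced test. The answer is the sign of $\mathrm{val}(\pi)-\mathrm{val}(\pi')$ whenever this difference exceeds $\varepsilon$ in absolute value.

The adjacency graph is connected and has at most $8m$ vertices. Take a rooted spanning tree, and let $P$ be the value of the root under empty settings. Under empty settings, every purse has value within $2Q$ of $P$. Going down the tree, we match each purse to its parent by applying Lemma 3 to its first pool with $s=L/2$. The lemma applies because the offset is at most $2Q+1\le R_1/4$ and $\varepsilon\le R_1K^{-L/2}/8$. Afterwards, every purse has value within $2mR_1K^{-L/2}\le\delta$ of $P$.

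Fourth, we lower each purse of $u$ using its second pool. Put $\tau=13^{\rho(u)}\delta$. Choose $s<L$ with $\eta_{s+1}<7.5\tau\le\eta_s$, and take the mark of level $s$ with index $-\lfloor2.5\tau/e_s\rfloor$. Since $e_s<7.5\tau/K$, its value lies in $[-3\tau,-2\tau]$ by (1). This gives (a).

Finally, each robot balances the set of all its selected light tasks outside its own purses. For this step we allow an unpriced test to include the robot's locks as well. Since $\varepsilon\le\delta$, this gives (b). Condition (c) holds because $\sigma<1$, and (d) holds because $P<7QR_1$. ■

### D. Implementation within the Auction

Suppose for now that, in each round $t\ge2$, we can close any set $B_t$ of the tasks of Section IV-C before the counter robots bid. Tasks that cease to be closed become free. Then a test of $u$ takes three rounds.

1) Close every task.

2) Open all homes. For a priced test, keep the home of the owner of $\pi'$ closed, and open $\pi'$ instead.

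3) Open the rest of $A$ as well.

In the second round, every robot with an open home takes it, because the home is worth more than all light tasks outside its private pool. In a priced test, the owner of $\pi'$ takes $\pi'$, and it can use no other task of $A$. In the third round, only $u$ can move. The set $A$ fits its budget and consists of tasks of positive net value, so $u$ chooses between $A$ and its home. Afterwards $u$ holds exactly one of its home and its flag, and the other is free. This reveals the answer.

By adding dummy tests, we fix in advance the number of tests in Lemma 5 and the robot used in each. After the last test, round $T-1$ closes every task, and round $T$ closes exactly the unselected tasks. Here $T=K^{O(1)}$. Each $B_t$ is computable in time $K^{O(1)}$ from the answers of earlier rounds.

*Lemma 6:* One can add $K^{O(1)}$ robots and tasks, with payoffs uniform on unit intervals in $[0,K^{O(1)}]$, and fix a bidding order, so that the auction carries out this schedule. The tasks of $B_T$ stay closed forever, and the added robots take no counter task from round $T$ on.

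*Proof:* Let $\Lambda=Q^5$, which exceeds every payoff in Section IV-C. The added robots have budget 2, and Table I lists their options. A task listed alone has weight 2, and tasks listed in a pair have weight 1. No robot has two pairs, so its feasible sets are exactly the subsets of its options.

TABLE I. ADDED ROBOTS. AN ENTRY $\mu$ DENOTES THE PAYOFF $U(\mu,\mu+1)$.

| Robot | Idle option | Fired option | Retired option |
|---|---|---|---|
| clock $C_t$ | own seat and output, $10\Lambda$ each | seat of $C_{t+1}$, $25\Lambda$ | |
| fork | two outputs, $10\Lambda$ each | input, $25\Lambda$ | |
| OR | output, $10\Lambda$ | any one input, $15\Lambda$ | |
| AND | output, $10\Lambda$ | two inputs, $7\Lambda$ each | |
| sensor | output, $10\Lambda$ | tick $t$, $10\Lambda-6$, and watched task, $10$ | private task, $5\Lambda$ |
| sweeper | nothing | its sensor's tick, $10\Lambda-3$ | |
| blocker | private task, $30\Lambda$ | trigger, $25\Lambda$, and task $j$, $10\Lambda$ | tick $t+1$, $38\Lambda$ |

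Each output is a task, called a *wire*, and is an input of one later robot. The only exception is that a sensor and its sweeper share an input. A wire has price about $10\Lambda$ until its source fires and frees it. From the table, forks, OR gates and AND gates fire exactly when their Boolean condition on freed inputs holds, and they never become idle again.

The order begins with $C_{T+1},C_T,\dots,C_1$. Robot $C_1$ has only its fired option, and $C_{T+1}$ has only its seat. Next come trees of forks that copy the output of each $C_t$, $2\le t\le T$. Each copy is called a *tick* $t$. Then, for $t=2,\dots,T$, come the sensors of round $t$, each followed by its sweeper, the gates of round $t$ in topological order, and the blockers of round $t$. The counter robots come last, in standard order. Every source precedes the users of its wires. So in round 1, all added robots except $C_1$ take their idle options.

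*Clocks.* A clock values the next seat at about $15\Lambda$ net. It stays idle while it holds $20\Lambda$, and fires at its first turn after losing its own seat. Robot $C_1$ takes the seat of $C_2$ in round 1. Since the clocks bid in reverse order, $C_t$ fires in round $t$. In particular, the auction does not stop before round $T$.

*Sensors.* If a test of $u$ ends in round $t-1$, two sensors of round $t$ watch the home and the flag of $u$. Each feeds a one-input OR gate of round $t$. A sensor is idle before round $t$. In round $t$, its watched task is either free or held by $u$ at price at least 20. The sensor's pair is worth at least $10\Lambda+4$ in the first case, and no part of it is worth more than $10\Lambda-5$ in the second. So it fires exactly when the task is free.

In either case, the sweeper then takes the tick permanently, after which no part of the pair is worth more than 11. An idle sensor therefore stays idle forever. A fired sensor loses its output to the OR gate in round $t$, and retires in round $t+1\le T$.

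*Gates.* The sensors supply each answer together with its negation. Hence the predicate $j\in B_t$ is computed by a circuit of $K^{O(1)}$ forks, OR gates and AND gates. The AND of its output with a tick $t$ is the trigger of a blocker for $(t,j)$. If the predicate is constant, we use the tick itself or omit the blocker. The trigger is freed in round $t$ if $j\in B_t$, and never otherwise.

*Blockers.* While both its input wires are held, a blocker's alternatives are worth at most $25\Lambda+2$ and $28\Lambda+1$, so it stays idle. When tick $t+1$ is freed, it retires permanently. Thus, at its turn in round $t$, all blockers of earlier rounds have retired, and $j$ has price below $\Lambda$. If its trigger is free, the pair is worth more than $34\Lambda$, so it takes and closes $j$. The blockers of round $T$ have no retired option and keep their tasks forever. ■

*Theorem 1:* For every sufficiently large $n$, there is an MR-GAP instance with $n$ robots and tasks in total, integer weights and budgets in $[1,n]$, and independent payoffs, each uniform on a subinterval of $[0,n]$ of length at least one, with the following property. With exact knapsack solutions, the empty start and the fixed order $r_1,\dots,r_{n_r}$, the auction runs for $n^{\Omega(\log n)}$ rounds with probability $1-o(1)$.

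*Proof:* The size of the construction and all its numbers are at most $K^\kappa$, for an absolute constant $\kappa$. Take the largest even $L$ with $2^{\kappa L}\le n$, and pad the instance with unusable tasks. By Lemmas 5 and 6, the hypotheses of Lemma 2 hold in round $T$ with probability $1-o(1)$. Robot $M_1$ bids once per round, so there are at least $2^{(m-2)/2}=2^{\Omega(L^2)}=n^{\Omega(\log n)}$ rounds. ■

Dividing the payoffs by $n$ places them in $[0,1]$ with densities at most $\phi=n$. Hence the smoothed running time of the auction has no bound polynomial in $n$ and $\phi$.

## V. IDENTICALLY DISTRIBUTED PAYOFFS

In this section, we determine how the number of bids depends on the budgets when the bidding order is arbitrary. We begin with the upper bound.

*Theorem 2:* Let the weights be positive integers and the budgets at most $N$. Let the payoffs be independent in $[0,1]$, with densities at most $\phi$. With probability at least $1-\gamma$, every sequence of improving bids has length at most $\phi n^{3N+2}/\gamma$.

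*Proof:* The gain of a bid is determined by the bidder, its old set, its new set, and the previous holders of the new set. So it is one of at most $n^{3N+1}$ nonzero linear forms with coefficients in $\{0,\pm1\}$. Each form lies in $(0,\xi]$ with probability at most $\phi\xi$. Take $\xi=\gamma/(\phi n^{3N+1})$, and note that the total payoff is at most $n$. ■

For the lower bound, we need a simple variant of the random subset sum theorem of [13].

*Lemma 7:* Consider $\ell$ groups of $q$ independent numbers, all uniform on an interval of length $\nu$ with midpoint $\tau/\ell$. Let $0<\delta\le\nu$. With probability at least $1-\ell\nu/(\delta q^\ell)-\ell^2/q$, some choice of one number from each group has sum within $\delta/2$ of $\tau$.

*Proof:* The sum of a fixed choice has a symmetric unimodal density on an interval of length $\ell\nu$. So the choice succeeds with probability $p\ge\delta/(\ell\nu)$. Given that one choice succeeds, any other succeeds with probability at most $\delta/\nu\le\ell p$, since it contains a fresh number. Each choice overlaps at most $\ell q^{\ell-1}$ others. The number $Z$ of successful choices thus satisfies $\mathrm{Var}\,Z/(\mathbb EZ)^2\le1/(pq^\ell)+\ell^2/q$. Chebyshev's inequality completes the proof. ■

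*Theorem 3:* For all sufficiently large $n$ and $22\le N\le n^{1/340}$, there are positive integer weights and budgets at most $N$ for which the following holds. If all payoffs are independent $U(0,1)$, then with probability $1-o(1)$ there is an order for the first round of the auction, depending on the payoffs, after which every sequence of improving bids to an equilibrium has length $n^{\Omega(N)}$.

*Proof:* Put $q=\lfloor n^{1/34}\rfloor$ and $\ell=\lfloor(N-15)/7\rfloor\le q^{1/10}$. Let

$$m=\lfloor \ell\log_2q/50\rfloor,\quad \delta=q^{-\ell/2},\quad P=1/1000,\quad \nu=P/\ell.$$

Then $\sigma\le256q^{-0.26}=o(\nu)$. Take a counter in which every purse and every robot's private set has $\ell$ tasks. Its budgets are at most $15+7\ell\le N$. Keeping these budgets, replace each home, lock, purse and private set by a *stock* of $q^2$ tasks with the same weights. There are $O(m)$ stocks, containing at most $q^3$ tasks in all.

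First, we select a tuned counter from the stocks. Choose homes with payoffs in $[100P,200P]$, and locks with both payoffs in $[4P,5P]$. For a purse of $u$, put $\tau=P-2\cdot13^{\rho(u)}\delta$. Call a task of its stock suitable if the owner's payoff is within $\nu/2$ of $\tau/\ell$ and the successors' payoffs lie in $[2\nu,3\nu]$. Each task is suitable with probability at least $\nu^3$. So there are $\ell q$ suitable tasks, except with probability $\exp(-\Omega(q))$. Lemma 7 selects $\ell$ of them that satisfy (a).

For the private set of $u$, let $\tau$ be $h_u-\delta/2$ minus the payoff of $u$ for its locks and for the predecessor purses it can use. Then $15P\le\tau\le200P$, and $\tau$ is independent of the private stock. The same argument gives (b). Conditions (c) and (d) follow from the chosen intervals. The total failure probability is $O(m(q^{-1/2}+\ell^2/q))=o(1)$.

Second, we provide a way to close the unselected tasks. For each stock task $j$, add $q^{12}$ robots called *guards*. Each guard can use $j$ and $q^{18}$ *parking tasks* of its own. For each parking task, add a *filler* robot that can use only that task. All these weights and budgets are 1. The size is $O(q^{33})\le n$, and we pad it to $n$.

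Let $g(j)$ be the guard with the highest payoff for $j$. With probability $1-O(q^{-3})$, the following all hold.

1) For each $j$, guard $g(j)$ has a higher payoff for $j$ than its at most three users in the counter. The failure probability per task is at most $3q^{-12}$.

2) Each guard's best usable task is a parking task, and its payoff there exceeds the filler's. The failure probability per guard is at most $2q^{-18}$.

3) For each parking task $j'$ of $g=g(j)$, with filler $f$, we have $a_{gj'}-a_{fj'}<a_{gj}$. The failure probability for each of these at most $q^{21}$ tasks is $\mathbb E(1-a_{gj})^2/2\le q^{-24}$.

Third, we order the first round. All guards bid first, except the guards $g(j)$ of unselected tasks $j$. By 2), they take their best parking tasks. The fillers bid next and take all other parking tasks. The remaining guards follow, and by 3) each takes its task $j$. By 1), these tasks are closed. No guard or filler has an improving bid while the others keep their tasks. The counter robots bid last, in standard order, and by Lemma 1 they never take a closed task. Lemma 2 gives at least $2^{(m-2)/2}=q^{\Omega(\ell)}=n^{\Omega(N)}$ further bids. ■

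## VI. SUMMARY

We studied the convergence time of the auction of [1] with exact knapsack solutions and independent random payoffs. With suitably chosen weights and payoff intervals, it needs $n^{\Omega(\log n)}$ rounds from the empty assignment in a fixed order, because its robots can run a differencing algorithm on their own payoffs. With identically distributed uniform payoffs and budgets at most $N$, for $22\le N\le n^{1/340}$, the worst case over integer weights and payoff-dependent orders is $n^{\Theta(N)}$ bids. This reaches $2^{n^{\Omega(1)}}$ at the upper end of the range. It remains open whether a fixed order can force $2^{n^{\Omega(1)}}$ rounds in the setting of Theorem 1, and whether it can force superpolynomially many rounds when the payoffs are identically distributed.
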